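# One Unanimous Mask: A Direct Proof of Certified Robustness for Double-Masking

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversarial patch overwrites part of an image in order to change a classifier's prediction. PatchCleanser, due to Xiang, Mahloujifar, and Mittal, counters this attack with two rounds of masking. Its main theorem states that no allowed patch can cause an error, provided that each allowed patch is covered by some mask and the clean image is classified correctly under every pair of masks. The published proof uses three claims and three lemmas, one lemma for each exit of the algorithm. We prove the same theorem, for the same algorithm, in one paragraph with no auxiliary results. The key observation is that every exit returns the label of a mask whose second-round predictions all agree. A single chain of three equalities then identifies that label.

## 1 Introduction

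A patch attacker [1] controls the pixels in a restricted image region and tries to cause a misclassification. PatchCleanser [2] is a certified defense against this attack that can be wrapped around any classifier. It first classifies the input under each mask from a fixed set. It then re-examines each mask that dissents from the majority by adding a second mask. Its guarantee, Theorem 1 of [2], also supports several later defenses [3, 4, 5].

**Limitation of the prior proof: a separate argument for each exit.** The algorithm can return an agreed label, a dissenting label, or a majority label. The proof in [2] establishes three claims about masked predictions and then excludes an error at each exit by contradiction. The later treatments that we know cite this proof, explain it informally, or prove related statements (Section 6).

**Our approach: find the mask behind the output.** We ask *whose label the algorithm returns*. Arrange the two-mask predictions in a table, as in Figure 1. The mask that covers the patch fills its row and its column with the correct label. Once a constant row exists, the algorithm always returns the label of a constant row, even when it never reads that row. That row crosses the correct column, so its label is correct.

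| | $\mathbf m_1$ | $\mathbf m_2$ | $\mathbf m^*$ | $\mathbf m_4$ |
|---|---|---|---|---|
| $\mathbf m_1$ | cat | cat | **dog** | cat |
| $\mathbf m_2$ | cat | cat | **dog** | fox |
| $\mathbf m^*$ | **dog** | **dog** | **dog** | **dog** |
| $\mathbf m_4$ | cat | fox | **dog** | fox |

*Figure 1: **Proof overview.** Two-mask predictions on a patched image of a dog, where $\mathbf m^*$ covers the patch. The first round reads the diagonal, and the second round tests rows. Every row contains "dog", so no row can be constant with another label.*

We make two contributions:

- We give a direct, self-contained proof of the PatchCleanser theorem at full strength (Section 3.3).
- We show that the same argument determines the algorithm's output on every image and also covers several later variants (Section 5.1).

## 2 Problem Formulation

This section recalls the setting of [2].

### 2.1 Image Classification Model

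Images are tensors in $\mathcal X\subset[0,1]^{W\times H\times C}$, and labels lie in a set $\mathcal Y$. A model is an arbitrary function $\mathbb F:\mathcal X\to\mathcal Y$, whose domain is understood to include masked and patched images. The symbol $\odot$ denotes the entrywise product. A $W\times H$ tensor acts in the same way on every channel.

### 2.2 Threat Model

A patch region is a tensor $\mathbf r\in\{0,1\}^{W\times H}$ whose zeros mark the attacker's pixels. For a set $\mathcal R$ of regions, the attacks on an image $\mathbf x$ form the set

$$\mathcal A_{\mathcal R}(\mathbf x)=\{\mathbf r\odot\mathbf x+(\mathbf 1-\mathbf r)\odot\mathbf u \;:\; \mathbf r\in\mathcal R,\ \mathbf u\in\mathcal X\}.$$

We assume nothing about the size, shape, or connectedness of the regions. Attacks with several patches are therefore included.

### 2.3 Defense Objective

A defense $\mathbb D$ is *certifiably robust* at a labeled image $(\mathbf x,y)$ if $\mathbb D(\mathbf x')=y$ for every $\mathbf x'\in\mathcal A_{\mathcal R}(\mathbf x)$. The defense may not abstain.

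## 3 Proof Design

We recall the mask set in Section 3.1 and the algorithm in Section 3.2. We prove the theorem in Section 3.3.

### 3.1 Pixel Mask Set

A mask is a tensor $\mathbf m\in\{0,1\}^{W\times H}$ whose zeros mark the erased pixels. Throughout, $\mathcal M$ is a finite nonempty set of masks.

**Definition 1 ($\mathcal R$-covering [2]).** The set $\mathcal M$ is *$\mathcal R$-covering* if for each $\mathbf r\in\mathcal R$ there is an $\mathbf m\in\mathcal M$ with $\mathbf m\le\mathbf r$ entrywise.

### 3.2 Double-masking for Robust Prediction

We first give a name to the test that the second round performs.

**Definition 2 (unanimous mask).** A mask $\mathbf a\in\mathcal M$ is *unanimous* on an image $\mathbf z$ if $\mathbb F(\mathbf z\odot\mathbf a\odot\mathbf b)$ is the same label for all $\mathbf b\in\mathcal M$.

> **Algorithm 1.** $\mathrm{DoubleMasking}(\mathbf z,\mathbb F,\mathcal M)$, from [2]
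>
> 1. Compute $\mathbb F(\mathbf z\odot\mathbf m)$ for all $\mathbf m\in\mathcal M$. Let $\bar y_{\rm maj}$ be a most frequent label.
> 2. Call $\mathbf m$ a *disagreer* if $\mathbb F(\mathbf z\odot\mathbf m)\ne\bar y_{\rm maj}$.
> 3. If there is no disagreer, return $\bar y_{\rm maj}$. *(Case I)*
> 4. For each disagreer $\mathbf m$: if $\mathbf m$ is unanimous on $\mathbf z$, return $\mathbb F(\mathbf z\odot\mathbf m)$. *(Case II)*
> 5. Return $\bar y_{\rm maj}$. *(Case III)*

This is Algorithm 1 of [2] with its subroutine written inline. The test there, that the second round has no disagreers, is exactly Definition 2. Ties in Line 1 and the order in Line 4 may be resolved arbitrarily.

### 3.3 Robustness Certification

**Definition 3 (two-mask correctness [2]).** The model $\mathbb F$ has *two-mask correctness* for $\mathcal M$ and $(\mathbf x,y)$ if $\mathbb F(\mathbf x\odot\mathbf a\odot\mathbf b)=y$ for all $\mathbf a,\mathbf b\in\mathcal M$.

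**Theorem 1 (Xiang, Mahloujifar, and Mittal [2]).** *Suppose that $\mathcal M$ is $\mathcal R$-covering and that $\mathbb F$ has two-mask correctness for $\mathcal M$ and $(\mathbf x,y)$. Then*

$$\mathrm{DoubleMasking}(\mathbf x',\mathbb F,\mathcal M)=y\qquad\text{for every }\mathbf x'\in\mathcal A_{\mathcal R}(\mathbf x).$$

*Proof.* Choose $\mathbf m^*\in\mathcal M$ covering the patch region of $\mathbf x'$. It erases every pixel at which $\mathbf x'$ and $\mathbf x$ differ, so

$$\mathbb F(\mathbf x'\odot\mathbf m^*\odot\mathbf b)=\mathbb F(\mathbf x\odot\mathbf m^*\odot\mathbf b)=y\qquad\text{for all }\mathbf b\in\mathcal M, \tag{1}$$

and $\mathbf m^*$ is unanimous on $\mathbf x'$. Let $\mathbf a$ be the first unanimous disagreer, or $\mathbf m^*$ if there is none. The algorithm returns $\mathbb F(\mathbf x'\odot\mathbf a)$: in the former case by Line 4, and in the latter because it returns $\bar y_{\rm maj}$ and the unanimous mask $\mathbf m^*$ is not a disagreer. Since $\mathbf a$ is binary and unanimous, (1) gives

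$$\mathbb F(\mathbf x'\odot\mathbf a)=\mathbb F(\mathbf x'\odot\mathbf a\odot\mathbf a)=\mathbb F(\mathbf x'\odot\mathbf a\odot\mathbf m^*)=y. \qquad\blacksquare \tag{2}$$

## 4 Evaluation

Table 1 compares our proof with that of [2], which is the simplest earlier complete proof known to us. Both start from the same hypotheses and the same algorithm.

*Table 1: Structure of the two proofs.*

| | Proof in [2] | Section 3.3 |
|---|---|---|
| Auxiliary statements | 3 claims and 3 lemmas | none |
| Arguments by contradiction | 3 | none |
| Case analysis | 3 exits | one two-way choice of $\mathbf a$ |
| Arguments that the output is $y$ | one per exit | one, Equation (2) |

**The majority exits need no correctness argument of their own.** Cases I and III appear to rest on a vote, while Case II rests on a test. But when no disagreer is unanimous, the covering mask belongs to the majority. The majority label is then also the label of a unanimous mask, although the algorithm never tests that mask. Equation (2) therefore serves all three exits.

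**One identity replaces three claims.** The claims of [2] provide a correct first-round prediction, a correct prediction in every second round, and an entirely correct second round. In Figure 1 these are the diagonal entry, the column, and the row of $\mathbf m^*$. Equation (1) contains all three, and it is the only place where we use the hypotheses.

## 5 Discussion

### 5.1 Double-masking on Arbitrary Images

After Equation (1), the proof no longer refers to a clean image or a patch. It therefore proves a statement about the algorithm alone.

**Proposition 1.** *Let $\mathbf z$ be any image. If some mask is unanimous on $\mathbf z$ with common label $c$, then Algorithm 1 returns $c$. If no mask is unanimous, it returns $\bar y_{\rm maj}$. Both statements remain true when Line 1 sets $\bar y_{\rm maj}$ to an arbitrary label.*

*Proof.* If $\mathbf m^*$ is unanimous with label $c$, then $\mathbb F(\mathbf z\odot\mathbf m^*\odot\mathbf b)=c$ for all $\mathbf b\in\mathcal M$. The argument following (1) now applies with $(\mathbf z,c)$ in place of $(\mathbf x',y)$, and it does not use how $\bar y_{\rm maj}$ was chosen. If no mask is unanimous, Line 4 cannot return. $\blacksquare$

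Three variants from the literature follow.

**Individual patch locations.** Suppose only that $\mathbb F(\mathbf x\odot\mathbf m^*\odot\mathbf b)=y$ for one mask $\mathbf m^*$ and all $\mathbf b\in\mathcal M$. Any patch covered by $\mathbf m^*$ leaves this mask unanimous with label $y$, so the output is $y$. This is the location-wise guarantee proved in PatchDEMUX [5].

**Other default labels.** One may replace the majority label by the unmasked prediction $\mathbb F(\mathbf z)$, as in the version described in [7, Section 2.3]. Theorem 1 still holds, by (1) and the last sentence of Proposition 1.

**Testing every mask.** CrossCert [4] runs the loop in Line 4 over all of $\mathcal M$ and returns the common label of the first unanimous mask. Its other two exits return $\bar y_{\rm maj}$ as before. By Proposition 1, with the same tie-breaking, this variant returns the same label as Algorithm 1 on every image, certified or not. For the same reason, the loop order never affects the output.

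### 5.2 Limitations

The original proof is already elementary, and ours rests on the same facts about masks. What we remove is the separate analysis of the exits and the statements that support it. One two-way choice remains, because the algorithm can return either a disagreer's label or the majority label. We do not change the certification condition, so certified accuracy is unaffected.

## 6 Related Work

### 6.1 Masking-based Defenses

Minority Reports [8] uses a mask that hides the whole patch to certify the *detection* of attacks. PatchCleanser [2] introduced double-masking, two-mask correctness, and Theorem 1. PatchCURE [3], CrossCert [4], and PatchDEMUX [5] use the algorithm as a component and credit the theorem to [2]. Saha et al. [9] explain the guarantee informally and study how to train classifiers for it.

### 6.2 Related Proof Techniques

Following one covering mask through an argument is not new. Appendix B of [2] does so for a different algorithm, challenger masking, and PatchDEMUX [5] does so for its location-wise guarantee.

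Both of our displayed equations have precedents. Equation (1) is the third claim of [2] written as a formula, and MRCert [7, Section 2.3] also states it. Equation (2) is the reasoning behind the Case II lemma of [2]. CertVLA [6, Theorem 1] proves an approximate analogue of that step for continuous outputs, in the language of rows. Its statement is conditional on a row being accepted, and its fallback output is uncertified. More generally, forcing agreement through the crossing of a row and a column is familiar from grid quorums [10].

Our contribution is the choice of the mask $\mathbf a$ between these two equations. It extends the Case II reasoning to the entire algorithm and makes the rest of the earlier proof unnecessary.

## 7 Conclusion

We gave a one-paragraph proof of the PatchCleanser robustness theorem. The covering mask is unanimous, the algorithm returns the label of a unanimous mask, and these two masks share a two-mask prediction. The same reasoning describes the output of double-masking on every image.
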